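# A Short Proof of Consistency for Risk Neutral Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skouras (1998) estimates a forecasting rule by maximising the profit it would have earned in the sample. We give a short, self-contained proof that this estimator is strongly consistent. We assume integrable returns, a compact parameter space, a unique optimum, the ordinary strong law, and equicontinuity and boundary conditions on an index that determines the rule. The proof rests on one inequality: a rule that receives a small tip about the sign of the next return earns at least as much as every nearby rule. It uses no uniform law of large numbers, no continuity of expected profit and no measurability of suprema. The original statement imposes equicontinuity on a transform of the model, but the boundary condition on the model itself. We determine exactly for which transforms it is then true under independent sampling. Consistency of two companion estimators follows under correct specification, once a weight in their definition is corrected.

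**Keywords:** Strong consistency, Investment rules, Maximum score, Discontinuous objective function.

**JEL:** C13, C14, C53.

## 1 Introduction

Wald (1949) proved consistency of maximum likelihood by showing that every false parameter has a neighbourhood which the true parameter eventually beats. In the econometrics of binary decisions, where sample objectives are step functions, it is common to prove much more. One shows that the objective converges uniformly to a continuous limit and deduces consistency afterwards (Manski 1985, 1988; Chen *et al.* 2013).

Skouras (1998) takes this second route for the estimator that maximises a risk neutral investor's sample profit. Elliott and Lieli (2013) study a related utility-based estimator. The main consistency result of Skouras, his Proposition 5, is obtained by citing Theorem 3' in Chapter 7 of Manski (1988). His Appendix A writes out an extension of Manski's uniform convergence argument over several pages.

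Our aim is to prove this result in a few lines from its assumptions. The shortest earlier argument we know of is Wald's, in the form given by Ferguson (1996, Theorem 17) and van der Vaart (1998, Theorem 5.14). Ours is a streamlining of that argument for this problem, and not a new method. It replaces Wald's local suprema, and the analysis they require, with the profit of one explicit trading rule.

The ingredients have precedents. The elimination of neighbourhoods is Wald's. The fact that nearby rules disagree only close to the decision boundary underlies Manski's argument. Bounding a class of functions by fixed functions is bracketing, which goes back to Blum (1955). Absorbing a uniform perturbation in a shifted threshold is familiar from margin bounds for classifiers (Bartlett 1998). Reduction to countably many laws of large numbers is standard in the epi-convergence approach (see Hess 1996).

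Section 2 gives the setting. Section 3 contains the proof and compares it with its predecessors. Section 4 treats the assumptions exactly as Skouras prints them and shows that one qualification is unavoidable. Section 5 deals with his two other estimators, and Section 6 concludes. Statements of Skouras (1998) carry the prefix S below.

## 2 Forecasts and Profits

### 2.1 The estimator

A return $r$ and a predictor $x\in X$ have joint law $P$, with $\int |r|\,dP<\infty$. The empirical measure of the first $N$ observations is $P^N$. A model is a function $s:X\times B\to\mathbb R$, and the investor who uses the parameter $c\in B$ holds the asset when $s(x,c)>0$. All functions of the data, and all transforms below, are taken to be measurable.

**Definition 2.1** The **expected profit** and the **sample profit** of $c$ are

$$\pi(c)=\int r\cdot\mathbf 1[s(x,c)>0]\,dP,\qquad \pi^N(c)=\int r\cdot\mathbf 1[s(x,c)>0]\,dP^N .$$

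The **estimator** $B^N$ is the set of maximisers of $\pi^N$ on $B$.

This set is non-empty because $\pi^N$ takes at most $2^N$ values. We write $B^N\to b$ for $\sup_{c\in B^N}|c-b|\to0$.

### 2.2 The assumptions

The following correspond, in order, to Assumptions S5.1–S5.5.

**Assumption 2.1** $B$ is a compact subset of $\mathbb R^K$.

**Assumption 2.2** For each fixed $P$-integrable $h$, $\int h\,dP^N\to\int h\,dP$ almost surely.

This holds for independent draws from $P$, and for stationary ergodic data with marginal law $P$. Skouras asks for uniform laws of large numbers and names independent sampling as a case.

**Assumption 2.3** $\pi$ has a unique maximiser $b\in B$.

**Assumption 2.4** There is an index $f:X\times B\to\mathbb R$, positive exactly where $s$ is positive, such that for each $a\in B$,

$$\sup_{\xi\in X}|f(\xi,c)-f(\xi,a)|\to0\quad\text{as } c\to a .$$

**Assumption 2.5** For this $f$ and each $a\in B$,

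$$\int_{|f(x,a)|\le\alpha}|r|\,dP\to0\quad\text{as }\alpha\downarrow0 .$$

In his Appendix A, Skouras works with $f=s$, and then his last two assumptions imply ours. We need no uniformity in $a$. Other indices can be useful: for a linear model with unbounded predictors, $f(\xi,c)=\xi'c/(1+|\xi|)$ satisfies A2.4.

## 3 Consistency of the estimator

### 3.1 The proof

Imagine an investor who uses the parameter $a$ but receives a tip. Her index is raised by $\alpha$ before a gain and lowered by $\alpha$ before a loss. A small tip is worth little, so if $a\ne b$ she still earns less than $b$ in the long run. Yet in every period she does at least as well as every parameter near $a$.

We allow approximate maximisation, as this costs nothing.

**Proposition 1** Under A2.1–2.5, $B^N\to b$ almost surely. More generally, if $\varepsilon_N\ge0$ and $\varepsilon_N\to0$ almost surely, then the larger sets

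$$C^N=\{c\in B:\pi^N(c)\ge\pi^N(b)-\varepsilon_N\}$$

satisfy $C^N\to b$ almost surely.

**Proof:** Fix $a\in B$ with $a\ne b$. The profit of the tipped rule is

$$h_\alpha=r\cdot\mathbf 1\big[f(x,a)+\alpha\operatorname{sgn}(r)>0\big].$$

The tip changes the position only where $|f(x,a)|\le\alpha$, so A2.5 gives $\int h_\alpha\,dP\to\pi(a)$ as $\alpha\downarrow 0$. By A2.3 we can therefore fix $\alpha>0$ with

$$\int h_\alpha\,dP<\pi(b).\tag{1}$$

By A2.4, $a$ lies in an open ball $U$ with rational centre and radius such that $|f(\xi,c)-f(\xi,a)|\le\alpha$ for all $\xi\in X$ and $c\in U\cap B$. For these $c$,

$$r\cdot\mathbf 1[f(x,c)>0]\le h_\alpha .\tag{2}$$

To see this, use $f(x,c)\le f(x,a)+\alpha$ when $r>0$, and $f(x,c)\ge f(x,a)-\alpha$ when $r<0$.

By (1), (2) and A2.2, almost surely, for all large $N$,

$$\pi^N(c)\le\int h_\alpha\,dP^N<\pi^N(b)-\varepsilon_N\quad\text{for every }c\in U\cap B .\tag{3}$$

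So almost surely $U$ meets $C^N$ for only finitely many $N$.

As $a$ varies only countably many balls $U$ occur, so almost surely this holds for all of them at once. On that event no $a\neq b$ is a limit of points $c_N\in C^N$ along a subsequence. By A2.1, $C^N\to b$. ■

The following variations cover the remaining forms of the original assumptions, apart from the transforms treated in Section 4.

**Remark 1** *A2.5 may be replaced by the weaker condition*

$$P\big(r>0,\ f(x,a)=0\big)=0\quad\text{for each }a\in B.\tag{4}$$

Indeed, $|h_\alpha|\le|r|$, and as $\alpha\downarrow0$ we have, pointwise,

$$h_\alpha\to r\cdot\mathbf 1[f(x,a)>0]+r\cdot\mathbf 1[r>0,\ f(x,a)=0].$$

Dominated convergence and (4) give $\int h_\alpha\,dP\to\pi(a)$, which was the only use of A2.5.

**Remark 2** *A2.2 may be replaced by the assumption that $\sup_B|\pi^N-\pi|\to0$ almost surely.* Integrating (2) against $P$ and using (1) gives $\sup_{U\cap B}\pi<\pi(b)$. Hence, almost surely, $U$ again meets $C^N$ for only finitely many $N$.

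**Remark 3** *If $B$ is compact and discrete, A2.2 alone implies that almost surely $B^N$ eventually contains only maximisers of $\pi$.* Such a $B$ is finite, and each suboptimal point is eventually beaten by an optimal one.

### 3.2 Comparison with earlier proofs

The argument used by Skouras has four stages. It bounds the oscillation of the sample and population objectives on both sides. It derives a uniform law from these bounds and a finite net. It establishes continuity of the population objective. Finally it invokes a general consistency theorem. The textbook combination of Lemma 2.4 and Theorem 2.1 of Newey and McFadden (1994) also passes through a uniform law and a continuous limit. Proposition 1 needs neither.

Wald's argument is the closer competitor. It works with the local suprema

$$\sup_{c\in U\cap B}\ r\cdot\mathbf 1[s(x,c)>0].$$

Written out for this problem, it requires one to:

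i. deduce from the assumptions that profit is almost surely upper semicontinuous at each parameter;

ii. prove that the local suprema are measurable;

iii. pass to the limit under the integral as $U$ shrinks;

iv. apply the strong law and compactness.

Step ii is a separate hypothesis of Wald's theorem and has to be checked in applications. Reverbel and Segers (2026, Condition 3.1 and Lemma 4.3) give a recent instance.

Our proof keeps step iv and replaces steps i–iii with the two-case inequality (2). The function $h_\alpha$ is visibly measurable, and the convergence of its integral is read off from A2.5. Each assumption is used once, and no convergence theorem for integrals appears. Only the variation in Remark 1 uses one. This is the sense in which we claim that the proof is simpler. The saving comes from equicontinuity, which Skouras assumes but Wald's more general theorem does not.

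## 4 The role of the sign-preserving transform

Skouras calls $\tau:\mathbb R\to\mathbb R$ **sign-preserving** when $\tau(y)>0$ holds exactly for $y>0$. His Assumption S5.4 asks that, for some such $\tau$,

$$\lim_{\eta\downarrow0}\ \sup_{|a-c|<\eta}\ \sup_{\xi\in X}\big|\tau(s(\xi,a))-\tau(s(\xi,c))\big|=0 .\tag{5}$$

His Assumption S5.5 concerns the untransformed model:

$$\lim_{\alpha\downarrow0}\ \sup_{c\in B}\int_{|s(x,c)|<\alpha}|r|\,dP=0 .\tag{6}$$

His Appendix A takes $\tau$ to be the identity and regards this as costless. Some restriction on $\tau$ is in fact needed, even when $\pi^N$ converges uniformly.

**Example 4.1** Let $r=1$, and let the $x_i$ be independent draws from a law giving positive mass to every point of $X=\{1,2,\dots\}$. Take

$$B=\{0,2\}\cup\{1/k:k\ge1\}.\tag{7}$$

Put $s(\xi,0)=-1$ and $s(\xi,2)=1$. Put $s(\xi,1/k)=k$ if $\xi\le k$, and $s(\xi,1/k)=-1$ otherwise. Let $\tau(y)=1/y$ for $y>0$ and $\tau(y)=0$ otherwise.

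Since $|s|\ge1$, (6) holds. The map $c\mapsto\tau(s(\cdot,c))$ vanishes at $0$ and has supremum norm $1/k$ at $1/k$. It is therefore continuous at the only non-isolated point of the compact set $B$, which gives (5). The unique optimum is $b=2$, and $\pi^N\to\pi$ uniformly, almost surely, by the Glivenko–Cantelli theorem. But $B^N$ contains $1/k$ for every $k\ge\max_{i\le N}x_i$, so $B^N\not\to b$. □

The next proposition identifies the transforms for which the printed statement is correct.

**Proposition 2** Call a sign-preserving $\tau$ **regular** if it has no negative zero or if $\inf_{y>0}\tau(y)>0$.

(a) If $\tau$ is regular, then A2.1–2.3, (5) and (6) imply $B^N\to b$ almost surely.

(b) If $\tau$ is not regular, there is a model with independent, identically distributed observations and bounded returns which satisfies A2.1–2.3, (5) and (6), but in which almost surely $B^N$ lies at distance at least $1$ from $b$ for all large $N$.

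**Proof:** (a) It suffices to find an index $f$ that satisfies A2.4 and vanishes only where $s$ does. Then (6) gives $P(r>0,\ s(x,a)=0)=0$ and hence (4), so Proposition 1 applies by Remark 1.

If $\tau$ has no negative zero, take $f=\tau\circ s$.

If $m=\inf_{y>0}\tau(y)>0$, then $\tau\circ s$ takes no value in $(0,m)$. By (5), sufficiently close parameters therefore take the same position at every $\xi$. Take $f=2\cdot\mathbf 1[s>0]-1$.

(b) See the Appendix. ■

In particular, the identity is regular, as is every sign-preserving transform that sends negative numbers to negative numbers. Skouras's assumptions admit independent sampling, so part (a) proves Proposition S5 for every transform for which it is true.

## 5 Estimators based on the sign of returns

Let $g(\xi)=E(r|\xi)$. A **risk neutral best predictor** is a function that is positive where $g>0$ and non-positive where $g<0$. The model is **correctly specified** if $s(\cdot,c')$ is such a predictor for some $c'\in B$.

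Let $\delta=\mathbf 1[r>0]$ and $m_j(\xi)=E(|r|\mid\delta=j,\xi)$ for $j=0,1$. Skouras defines

$$A=\frac{m_1}{m_0+m_1},$$

which presupposes $m_0+m_1>0$, as we shall. Propositions S6 and S7 replace $r$ in the sample profit by the weight $\delta-A(x)$, with $A$ known in the first and estimated in the second.

With $p(\xi)=P(\delta=1|\xi)$, however,

$$g=p\,m_1-(1-p)\,m_0=(m_0+m_1)\big(p-(1-A)\big).\tag{8}$$

So the weight whose conditional mean has the sign of $g$ is $\delta-(1-A(x))$. It agrees with the printed weight when $A=1/2$. Otherwise the printed weight can select the wrong rule.

**Example 5.1** Let $x$ be constant, and let returns be independent and equal to $2$ or $-1$ with equal probability. Take $B=\{-1,1\}$ and $s(\xi,c)=c$. All the assumptions hold, the model is correctly specified, $b=1$ and $A=2/3$. Since $E(\delta-A)=-1/6$, the estimator with weight $\delta-A$ converges to $-1$. □

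Part (a) below gives the limit under either weight. Part (b) gives Propositions S6 and S7 with the weight corrected.

**Proposition 3** Assume A2.1, A2.2, A2.4 and (4). Let $q:X\to[0,1]$, and let the estimates $q^N$ satisfy $e_N=\int|q^N-q|\,dP^N\to0$ almost surely. Put

$$\rho(c)=\int(\delta-q(x))\,\mathbf 1[s(x,c)>0]\,dP,$$

$$B_q^N=\arg\max_{c\in B}\int(\delta-q^N(x))\,\mathbf 1[s(x,c)>0]\,dP^N .$$

(a) If $\rho$ has a unique maximiser $b_q$, then $B_q^N\to b_q$ almost surely.

(b) If $q=1-A$, A2.3 holds and the model is correctly specified, then $B_q^N\to b$ almost surely and $s(\cdot,b)$ is a risk neutral best predictor.

**Proof:** (a) Let $w=\delta-q(x)$, and let $\rho^N$ be the sample profit with $w$ in place of $r$. The objective defining $B_q^N$ is within $e_N$ of $\rho^N$ at every parameter. Hence each $c\in B^N_q$ satisfies $\rho^N(c)\ge\rho^N(b_q)-2e_N$. Since $w>0$ implies $r>0$, condition (4) holds for $w$. Apply Proposition 1 and Remark 1 to $(w,x)$ with $\varepsilon_N=2e_N$.

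(b) Let $s(\cdot,c')$ be a risk neutral best predictor, and let $D_c$ be the set of $\xi$ at which $c$ and $c'$ take different positions. Let $v$ be either $r$ or $w$. By (8), $E(v|x)$ has the same sign as $g(x)$ almost surely, so

$$\int v\cdot\big(\mathbf 1[s(x,c')>0]-\mathbf 1[s(x,c)>0]\big)\,dP=\int_{x\in D_c}|E(v|x)|\,dP .$$

The right side is non-negative. It vanishes exactly when $P(x\in D_c,\ g(x)\ne0)=0$, whichever $v$ is used. Thus $\pi$ and $\rho$ have the same maximisers, and $c'$ is one of them. By A2.3 the only maximiser is $b=c'$, and (a) applies. ■

The condition on $q^N$ holds if $q$ is known, or if $q^N\to q$ uniformly almost surely. For these estimators Skouras imposes (6) with $\delta$ in place of $r$. That version also gives $P(r>0,\ s(x,a)=0)=0$. So if (5) holds for a regular $\tau$, the index constructed in Proposition 2(a) satisfies both A2.4 and (4).

## 6 Conclusion

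Under A2.1–2.5, consistency of the profit-maximising estimator reduces to comparing two sample means at a time: the profit of the optimal rule and that of a suboptimal rule with a small tip. This proves Proposition S5 for all regular transforms, and for the other transforms it is false as printed. The same comparison tolerates approximate maximisation, so estimated weights need no uniform convergence argument of their own.

## 7 Appendix: Proof of Proposition 2(b)

Since $\tau$ is not regular, there is a $y_0<0$ with $\tau(y_0)=0$, and there are $y_1,y_2,\ldots>0$ with $\tau(y_k)\to0$.

Let $x$ be uniform on $X=[0,1)$. Let $r$ be independent of $x$ and equal to $2$ or $-1$ with equal probability. Observations are independent draws from this law.

For $m=1,2,\dots$ in turn, list all unions of at most $m$ of the intervals $[j2^{-m},(j+1)2^{-m})$, $0\le j<2^m$, including the empty union. Call the resulting sequence $S_1,S_2,\dots$. Each stage contributes finitely many sets, each of length at most $m2^{-m}$. The lengths $\lambda_k$ of the $S_k$ therefore satisfy $\lambda_k\le1/2$ and $\lambda_k\to0$.

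Take $B$ as in (7), and put

$$s(\xi,0)=y_0,\qquad s(\xi,2)=1,\qquad s(\xi,1/k)=\begin{cases}y_k,&\xi\in S_k,\\ y_0,&\xi\notin S_k.\end{cases}$$

*The assumptions hold.* A2.1 and A2.2 are clear. We have $\pi(0)=0$, $\pi(1/k)=\lambda_k/2\le1/4$ and $\pi(2)=1/2$, so A2.3 holds with $b=2$.

The map $c\mapsto\tau(s(\cdot,c))$ vanishes at $0$ and has supremum norm at most $\tau(y_k)$ at $1/k$. It is thus continuous on the compact set $B$, hence uniformly continuous. This is (5).

Fix $n$ and let $\alpha<\min(1,|y_0|,y_1,\dots,y_n)$. The integral in (6) vanishes unless $c=1/k$ with $k>n$, and then it is at most $2\lambda_k$. Letting $n\to\infty$ gives (6).

*The estimator is inconsistent.* Almost surely the $x_i$ are distinct. Given $N$, choose $m\ge N$ so large that $x_1,\dots,x_N$ lie in different intervals of stage $m$. Among these observations, some $S_k$ then contains exactly those with $r_i>0$, so

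$$\pi^N(1/k)=\frac1N\sum_{i=1}^N\max(r_i,0).$$

Almost surely a negative return eventually occurs, and from then on this exceeds $\pi^N(2)$. Hence $2\notin B^N$, and so $B^N\subset[0,1]$, for all large $N$. ■
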